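# Anisotropic Gaussian Continuation Solves Random Distance Geometry Problems at the Uniqueness Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu proposed to minimize a molecular energy by smoothing it with a Gaussian, possibly of a different width for each atom, and following a minimizer as the widths shrink. We prove that this method, with the widths set by a self-consistency rule, solves sparse random distance geometry problems. Let $n$ atoms be drawn independently from a fixed bounded density of compact support in $\mathbf R^d$, and let each distance be measured exactly, independently, with probability $D/n$. If $D-\log n-d\log\log n\to\infty$, then with probability tending to one the solution curve consists of global minimizers and converges to the true structure. If this quantity tends to $-\infty$, the data no longer determine the structure. The method works in dimension $d$, needs no initial guess, and reaches accuracy $\varepsilon$ with $O(\sqrt n\log^2 n\,\log(n/\varepsilon))$ local minimizations. It tolerates small errors that are independent of the choice of measured pairs. We also prove global convergence for exact data on any lateration graph with atoms in general position, provided the terms of the objective are given sufficiently graded weights.

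**Abbreviated title:** Gaussian Continuation at the Uniqueness Threshold

**Key words:** global minimization, continuation methods, Gaussian transformation, distance geometry, random graphs

**AMS subject classification:** 90C26, 65H20, 52C25, 05C80, 92E10

## 1 Introduction

We study the problem of finding the structure of a molecule from some of its interatomic distances. Let $p_1,\dots,p_n\in\mathbf R^d$ be the unknown positions, with $n\ge d+2$. For each edge $ij$ of a connected graph $G$ we are given
$$\delta_{ij}=|p_i-p_j|^2+e_{ij},\qquad |e_{ij}|\le\sigma .$$
We choose units so that $|p_i|\le 1/2$, and assume $\sigma\le1$. The problem is to minimize globally
$$f(x)=\sum_{ij\in E(G)}w_{ij}\,\big(|x_i-x_j|^2-\delta_{ij}\big)^2,\qquad x_i\in\mathbf R^d, \tag{1}$$
where the weights $w_{ij}$ are positive. Our main theorem has $w_{ij}=1$.

The problem is NP-hard [19], and $f$ can have nonglobal local minimizers even when all distances are given exactly [6, 22]. Wu [25] proposed to attack such energies by continuation through their Gaussian transforms. He also defined an anisotropic transform, with one width per atom, which he expected to be the more powerful one. Moré and Wu [18] applied the isotropic method to (1) with good numerical results.

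The theory in [25] assumes that the smoothed Hessian is uniformly nonsingular everywhere, and it does not say whether a solution curve ends at a global minimizer. Later general analyses [12, 17] bound the final value or assume that the smoothed functions are well behaved. We answer the question for random instances of (1), down to the least amount of data that determines the structure.

Suppose the atoms are drawn independently from a fixed bounded density, and each pair is measured independently with probability $D/n$. Consider the condition
$$D-\log n-d\log\log n\to\infty. \tag{2}$$
If the left side tends to $-\infty$, then with probability tending to one some atom has at most $d$ neighbors [9]. That atom can be reflected without changing the data. Lew, Nevo, Peled and Raz [15] proved that under (2) the exact data determine a generic structure; see also [3], and [11] for an algorithm when $d=1$.

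We prove (Theorem 2) that under the same condition (2), anisotropic Gaussian continuation finds the structure with probability tending to one. The curve starts at the minimizer of a convex function and remains a global minimizer throughout. Any procedure that descends to a local minimizer will follow it if the steps are short enough. With small errors independent of $G$, the curve can be followed until every atom is within $O(\sigma\log n)$ of its true position.

The recovery guarantees for convex and nonconvex methods in [10, 16, 21, 23] cover deterministic incoherent configurations, but need at least a large constant multiple of $n\log n$ distances. The nonconvex ones also need a good starting point. The landscape theorems in [6, 26] need all distances and at least one extra dimension. Condition (2) corresponds to $(\tfrac12+o(1))\,n\log n$ distances.

Several ideas in the proof come from earlier work. Self-consistent widths go back to Shalloway's packet annealing [20]. Our rule is different from his and comes from a logarithmic barrier, as in interior point methods. We certify optimality by stress matrices [5] and by the rank deficiency argument of [13]. Rank bounds for convex least squares problems appear in [7] for complete distance data and in [4] for matrix completion. Our uniform error estimate is a variant of the leave-one-out method; see [1, 4].

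Section 2 describes the method, and Section 3 gives a criterion for its success. Section 4 collects properties of random data. Section 5 proves the main theorem. Section 6 treats short-range data, and Section 7 contains concluding remarks.

## 2 The Approach

**Definition 1** ([25]) *For widths $\Lambda=(\lambda_1,\dots,\lambda_n)$, the anisotropic transform of $f$ is $\langle f\rangle_\Lambda(x)=\mathbf E f(x+\zeta)$, where the $\zeta_i$ are independent centered Gaussian vectors with covariance $(\lambda_i^2/2)I_d$.*

If $\zeta$ has covariance $vI_d$, then $|r+\zeta|^2$ has mean $|r|^2+dv$ and variance $4v|r|^2+2dv^2$. Therefore, with $t_i=(d+2)\lambda_i^2/2$,
$$\langle f\rangle_\Lambda(x)=\sum_{ij\in E}w_{ij}\,\omega_{ij}^2+\text{const}(\Lambda),\qquad \omega_{ij}=|x_i-x_j|^2-\delta_{ij}+t_i+t_j. \tag{3}$$
We use $t=(t_i)$ in place of $\Lambda$, and call the $\omega_{ij}$ residuals. Let $N_i$ be the set of neighbors of $i$, and put $k_i=\sum_{j\in N_i}w_{ij}$.

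**Definition 2** *A pair $(x,t)$ with $t>0$ is self-consistent at $\tau>0$ if*
$$t_i\sum_{j\in N_i}w_{ij}\,\omega_{ij}=\tau^2k_i\qquad\text{for all }i. \tag{4}$$
*It is a local solution at $\tau$ if, in addition, $x$ is a local minimizer of $\langle f\rangle_\Lambda$ on $(\mathbf R^d)^n$.*

Thus $t_i$ times the mean residual at atom $i$ is the same for all atoms. Every local minimizer of
$$\Phi_\tau(x,t)=\sum_{ij\in E}w_{ij}\,\omega_{ij}^2-2\tau^2\sum_i k_i\log t_i \tag{5}$$
is a local solution. The method decreases $\tau$ and, at each value, applies local descent to $\Phi_\tau$ from the previous solution.

We start at $\tau=4$ with $x=0$, and with $t$ the minimizer of the strictly convex function $\Phi_4(0,\cdot)$. Since $-1\le\delta_{ij}\le2$, equation (4) gives $t_i(t_i-2)\le16$, so $t_i<6$. It then gives $t_i\ge16/13$. Hence $t_i+t_j>\delta_{ij}$ on every edge, and $\langle f\rangle_\Lambda$ is convex with minimizer $x=0$. We call this $(x,t)$ the *starting pair*.

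Below, $I\subset(0,4]$ is an interval containing $4$. Rigid motions include reflections.

**Definition 3** *The continuation is exact on $I$ if there is a continuous curve of local solutions $(x(\tau),t(\tau))$, $\tau\in I$, issuing from the starting pair, such that:*

1. *$x(\tau)$ is the unique global minimizer of $\langle f\rangle_{\Lambda(\tau)}$, up to rigid motions;*
2. *every continuous curve of local solutions on an interval $[\tau_1,4]\subset I$ that issues from the starting pair agrees with it, up to rigid motions.*

## 3 Continuation

We write $X$ for the matrix with rows $x_i$, and similarly for other configurations. For a vector indexed by all the edges, $\|\omega\|^2=\sum w_{ij}\omega_{ij}^2$. The *stress matrix* $S$ of a pair $(x,t)$ is defined by
$$z^TSz=\sum_{ij\in E}w_{ij}\,\omega_{ij}(z_i-z_j)^2,\qquad z\in\mathbf R^n .$$
Then $S\mathbf 1=0$. Stationarity in $x$ means $SX=0$, and (4) reads
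$$S_{ii}=\tau^2k_i/t_i. \tag{6}$$

For the analysis only, we also allow $x_i\in\mathbf R^n$. A global minimizer of $\Phi_\tau$ on this larger space is a *lifted minimizer*. It is *flat* if its atoms span an affine space of dimension at most $d$. We regard a flat minimizer as lying in $\mathbf R^d$.

**Lemma 1** *Lifted minimizers exist. They are exactly the self-consistent pairs with $SX=0$ and $S\succeq0$. They all have the same $t$, the same residuals and the same stress matrix $S_\tau$, and these depend continuously on $\tau$. If $(x,t)$ is a lifted minimizer and $(y,t')$ is any pair, with residuals $\omega'$, then*
$$\Phi_\tau(y,t')-\Phi_\tau(x,t)=\|\omega'-\omega\|^2+2\operatorname{tr}(Y^TS_\tau Y)+2\tau^2\sum_ik_i\Big(\frac{t_i'}{t_i}-1-\log\frac{t_i'}{t_i}\Big). \tag{7}$$

**Proof:** We have $\omega_{ij}\ge t_i+t_j-2$, and $G$ is connected. So the sublevel sets of $\Phi_\tau$ are compact modulo translations, locally uniformly in $\tau$, and minimizers exist.

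A minimizer satisfies $SX=0$ and (4). Choose a unit vector $\nu$ orthogonal to all $x_i-x_j$. Replacing $x_i$ by $x_i+hz_i\nu$ changes $\Phi_\tau$ by $2h^2z^TSz+O(h^4)$, so $S\succeq0$.

Conversely, for a self-consistent pair with $SX=0$,
$$\sum w_{ij}\omega_{ij}(\omega_{ij}'-\omega_{ij})=\operatorname{tr}(Y^TSY)+\sum_iS_{ii}(t_i'-t_i).$$
This and (6) give (7). If $S\succeq0$, the three terms in (7) are nonnegative. This proves optimality and the uniqueness of $t$ and $\omega$. Continuity follows from uniqueness and compactness. □

In particular, the starting pair is a flat lifted minimizer, because its residuals are positive.

**Lemma 2** *Let $L\subset\mathbf R^n$ be a subspace of codimension $d+1$. If $S_\tau$ is positive definite on $L$, then all lifted minimizers at $\tau$ are flat. If the stress matrix of a local solution is positive definite on $L$, then that solution is a lifted minimizer.*

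**Proof:** In the first case $\dim\ker S_\tau\le d+1$, and the kernel contains $\mathbf 1$ and the columns of $X$.

Now let $(x,t)$ be a local solution. If its atoms affinely span $\mathbf R^d$, then $\mathbf 1$ and the columns of $X$ span a complement of $L$ inside $\ker S$, so $S\succeq0$. Otherwise the perturbation in the proof of Lemma 1 can be made within $\mathbf R^d$, and again $S\succeq0$. □

Fix such an $L$. We call $\tau$ *certified* if $S_\tau$ is positive definite on $L$ and the lifted minimizer is unique up to rigid motions.

**Theorem 1** *If every $\tau\in I$ is certified, with the same $L$, then the continuation is exact on $I$, and its curve consists of the lifted minimizers.*

**Proof:** The lifted minimizers are flat by Lemma 2, so they have property 1 of Definition 3.

We choose them continuously as follows. Since $\mathbf 1\notin L$, we can write $L=\{z:a^Tz=0,\ B^Tz=0\}$, where $a^T\mathbf 1=1$, $B$ is $n\times d$, and $B^T\mathbf 1=0$. By a translation and a polar decomposition, arrange that $a^TX=0$ and that $B^TX$ is symmetric positive semidefinite. If $X$ and $XO$ are both normalized in this way, with $O$ orthogonal, then $B^TX=B^TXO$ by uniqueness of square roots. The columns of $X-XO$ then lie in $L\cap\ker S_\tau=\{0\}$. So the normalized minimizer is unique, and it is continuous in $\tau$ by compactness.

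Along any continuous curve of local solutions, the set of $\tau$ at which the curve is a lifted minimizer is closed by Lemma 1 and open by Lemma 2. It contains $4$ if the curve issues from the starting pair. This proves property 2. □

We end the section with estimates used in both applications. For a flat lifted minimizer, placed in $\mathbf R^d$ in any way, put
$$u_i=x_i-p_i,\qquad \rho_i=t_i+|u_i|+|u_i|^2,$$
$$b_{ij}=|p_i-x_j|^2-\delta_{ij}+t_j,\qquad \psi_{ij}=t_i+|u_i|^2+2u_i\cdot(p_i-p_j).$$
Expansion gives $|b_{ij}|\le2\rho_j+\sigma$ and
$$\omega_{ij}-b_{ij}=2u_i\cdot(x_i-x_j)-|u_i|^2+t_i=\psi_{ij}-2u_i\cdot u_j. \tag{8}$$
For a set $N$ of atoms, $\|\cdot\|_N$ is the unweighted Euclidean norm over $j\in N$. We write $\omega_i$ for $(\omega_{ij})_j$, and likewise $b_i$ and $\psi_i$. The *spread* of $N$ is
$$s(N)=\min_{a_0^2+|a|^2=1}\Big(\sum_{j\in N}(a_0+a\cdot p_j)^2\Big)^{1/2}.$$

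**Lemma 3** *A flat lifted minimizer satisfies*
$$\|\omega\|^2\le\|e\|^2+2\tau^2\sum_ik_i, \tag{9}$$
$$\sum_{j\in N_i}w_{ij}\,\omega_{ij}(\omega_{ij}-b_{ij})\le\tau^2k_i. \tag{10}$$
*If $N\subset N_i$ and $s(N)>0$, then*
$$s(N)\rho_i\le2\|\psi_i\|_N, \tag{11}$$
$$s(N)\rho_i\le4\|\omega_i\|_N+4\|b_i\|_N+16\,|N|^{1/2}s(N)^{-1}\|\rho\|_N. \tag{12}$$

**Proof:** Since $SX=0$ and $S\succeq0$,
$$\sum w_{ij}\omega_{ij}(\omega_{ij}+e_{ij})=-\operatorname{tr}(P^TSP)+\sum_iS_{ii}t_i\le\tau^2\sum_ik_i .$$
This gives (9). By (8) and $SX=0$, the left side of (10) equals $(t_i-|u_i|^2)S_{ii}$, so (10) follows from (6).

Write $\psi_{ij}=a_0+a\cdot p_j$. Then $a=-2u_i$ and $a_0+a\cdot p_i=t_i+|u_i|^2$, so $\rho_i\le|a_0|+|a|$. This gives (11). For (12), combine (8) and (11) with $2|u_i||u_j|\le\eta\rho_i+\rho_j/\eta$, taking $\eta=s(N)/(4|N|^{1/2})$. □

We also use a known inequality [24, Lemma 5.4]. If $Y,Y'$ have $d$ columns and $\gamma$ is the $d$th singular value of $Y$, then
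$$\|YY^T-Y'Y'^T\|_F^2\ge2(\sqrt2-1)\,\gamma^2\min_{O\text{ orthogonal}}\|Y-Y'O\|_F^2 .$$
Put $\Delta_{ij}=|y_i-y_j|^2-|y_i'-y_j'|^2$. Centering the rows and columns of a matrix does not increase its Frobenius norm. Hence, for any numbers $a_i$,
$$\sum_{i,j}(\Delta_{ij}+a_i+a_j)^2\ge3\gamma^2\min_g\sum_i|y_i-gy_i'|^2, \tag{13}$$
where $g$ ranges over rigid motions and $\gamma$ now refers to the centered $Y$.

## 4 Random Data

**Assumption 1** *The dimension $d\ge1$ is fixed, and so is a probability measure $\mu$ with bounded density, supported in $\{|p|\le1/2\}$. The $p_i$ are independent with law $\mu$. Each pair is an edge of $G$ independently with probability $q=D/n$, and (2) holds. Errors $|e_{ij}|\le\sigma$ are defined for all pairs, and $(p,e)$ is independent of $G$. All weights equal $1$.*

This assumption is in force in Sections 4 and 5, so $k_i$ is the degree of $i$. The constants $C,c>0$ depend only on $d$ and $\mu$, and $n$ is large. In particular $D\ge\log n$. An event holds *with high probability* if its probability tends to one.

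Let $A$ be the adjacency matrix. An atom is *regular* if $k_i\ge D/10$, and *weak* otherwise. Let $R$ be the set of regular atoms.

**Lemma 4** *There is a sequence $K_n\to\infty$ such that the following hold with high probability.*

- **(G1)** *$s(\{1,\dots,n\})^2\ge cn$, $G$ is connected, all $k_i\le3D$, and $\|A-q\mathbf 1\mathbf 1^T\|\le C\sqrt D$.*
- **(G2)** *At most $ne^{-D/2}$ atoms have $k_i<D/10+1$, and any two of them are at graph distance at least $3$.*
- **(G3)** *$s(N_i)>K_n\sqrt{k_i}/D$ for every $i$.*
- **(G4)** *If $i$ is regular and $N$ is obtained from $N_i$ by deleting at most two atoms, then $s(N)^2\ge cD$.*

**Proof:** The first three parts of (G1) follow from the law of large numbers, the connectivity threshold and Chernoff's bound. The last follows from [14, Theorem 5.2], which gives $\|A-\mathbf EA\|\le C\sqrt D$ with probability at least $1-1/n$ when $D\ge\log n$.

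By Chernoff's bound, a binomial variable with parameters $n-3$ and $q$ is less than $D/10+1$ with probability at most $e^{-0.6D}$. Markov's inequality gives the count in (G2). The expected number of paths of length one or two joining two such atoms is at most $2nD^2e^{-1.2D}$, which tends to zero.

For a fixed set $N$ of $k$ atoms and $0<\eta\le1$, we claim that
$$\mathbf P\big(s(N)\le\eta\sqrt k\big)\le C^k\eta^{k-d}. \tag{14}$$
This is trivial for $k\le d$. Fix a unit vector $(a_0,a)$ and put $\zeta_j=a_0+a\cdot p_j$. If $|a|\ge1/2$, then $\zeta_j$ has bounded density. Otherwise $|\zeta_j|>1/2$. In both cases $\mathbf E\exp(-\zeta_j^2/\eta^2)\le C\eta$, so
$$\mathbf P\Big(\sum_{j\in N}\zeta_j^2\le9\eta^2k\Big)\le(e^9C\eta)^k .$$
The unit sphere of $\mathbf R^{d+1}$ has an $\eta$-net of size at most $(C/\eta)^d$. Passing to the net changes each $\zeta_j$ by at most $2\eta$. A union bound proves (14).

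We have $\mathbf P(k_i=k)\le D^ke^{k+1-D}/k!$. Apply (14) with $\eta=K/D$, where $1\le K\le D$. The expected number of atoms with $s(N_i)\le K\sqrt{k_i}/D$ is at most
$$n\sum_{k\ge0}\frac{D^ke^{k+1-D}}{k!}\,C^k\Big(\frac KD\Big)^{k-d}\le nD^de^{-D}\,e^{1+eCK}.$$
Condition (2) implies $nD^de^{-D}\to0$. So (G3) holds if $K_n$ grows slowly enough.

Given $k_i=k\ge D/10$, there are at most $(k+1)^2$ sets $N$ in (G4). For a small constant $\eta$, (14) shows that all of them have $s(N)>\eta|N|^{1/2}$, except with probability at most $e^{-20k}\le n^{-2}$. □

From now on we condition on $(p,e)$, and call a graph *good* if it satisfies (G1)–(G4). In a good graph, each atom has at most one weak neighbor, and no two weak atoms are adjacent. Weak atoms exist only if $D\le2\log n$.

A set of atoms is *large* if it omits at most $2\sqrt n$ atoms. The set $R$ is large, and every large set has spread at least $c\sqrt n$. We will use two consequences of (G1).

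*Averaging.* Suppose $F_{ij}=\sum_l\alpha_i^l\beta_j^l$ with $\sum_l\|\alpha^l\|_\infty\|\beta^l\|_\infty\le\Gamma$. Each term of the entrywise product $(A-q\mathbf 1\mathbf 1^T)\circ F$ is $A-q\mathbf 1\mathbf 1^T$ multiplied on both sides by diagonal matrices. So, on any set of atoms,
$$\|(A-q\mathbf 1\mathbf 1^T)\circ F\|\le C\Gamma\sqrt D,\qquad\Big|\sum_{i,j}(A_{ij}-q)F_{ij}\Big|\le C\Gamma n\sqrt D. \tag{15}$$

*Alignment.* Suppose $y$ and $y'$ are uniformly within $\eta$ of $p$ on a large set, and the rigid motion $g$ minimizes $\sum|y_i-gy_i'|^2$ on that set. Then $gy'$ is uniformly within $C\eta$ of $p$ there. Indeed, the root mean square of $|gp_i-p_i|$ is at most $4\eta$, so the affine map $g-\mathrm{id}$ has coefficients $O(\eta)$.

**Lemma 5** *There is $\eta_0>0$, depending only on $d$ and $\mu$, with the following property. Let $G$ be good. Let $R_0\subset R$ be large, and suppose each of its atoms has at most two neighbors outside $R_0$. If $y$ and $y'$ are uniformly within $\eta_0$ of $p$ on $R_0$, then*
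$$\min_g\sum_{i\in R_0}|y_i-gy_i'|^2\le\frac CD\sum_{i,j\in R_0}A_{ij}\Delta_{ij}^2 .$$

**Proof:** All indices range over $R_0$. Replace $y'$ by its optimal image. Put $h=y-y'$ and $r_{ij}=(y_i+y_i')-(y_j+y_j')$. Then
$$\Delta_{ij}=r_{ij}\cdot(h_i-h_j),\qquad r_{ij}=2(p_i-p_j)+O(\eta_0).$$
For small $\eta_0$, (G4) gives $\sum_jA_{ij}r_{ij}r_{ij}^T\succeq cD\,I_d$, and (13) gives $q\sum\Delta_{ij}^2\ge cD\|h\|^2$.

Let $H_i=\sum_j(A_{ij}-q)r_{ij}r_{ij}^T$. Expanding $r_{ij}r_{ij}^T$ and using (G1) gives $\sum_i\|H_i\|^2\le CDn$ and $\|H_i\|\le CD$. Hence $T=\{i:\|H_i\|>D^{3/4}\}$ has $o(n)$ elements.

Write $Q=\sum A_{ij}\Delta_{ij}^2$. Then
$$Q=q\sum\Delta_{ij}^2+2\sum_ih_i^TH_ih_i-2\sum(A_{ij}-q)(r_{ij}\cdot h_i)(r_{ij}\cdot h_j).$$
The last sum is $O(\sqrt D)\|h\|^2$ by (15). Therefore
$$Q\ge(c-o(1))D\|h\|^2-CD\|h\|_T^2 .$$
On the other hand, keeping only the terms of $Q$ with $i\in T$,
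$$Q\ge cD\|h\|_T^2-C\sum_{i\in T}\sum_jA_{ij}|h_i||h_j|\ge cD\|h\|_T^2-C\big(\sqrt D+q\sqrt{|T|n}\big)\|h\|^2 .$$
The last coefficient is $o(D)$. Adding a constant multiple of this inequality to the previous one gives $Q\ge cD\|h\|^2$. □

## 5 Global Convergence

The idea is easiest to see for complete exact data. If $z$ is orthogonal to $\mathbf 1$ and to the columns of $P$, then
$$z^TSz=\sum_i(S_{ii}+2t_i)z_i^2+2|X^Tz|^2,$$
which is positive for $z\ne0$. For sparse data there are error terms, and the diagonal of $S$ must dominate them at every atom. By (6), this follows from an upper bound on the widths. We prove that bound together with a bound on the positions.

Let $M\ge4$ be a constant, to be fixed in Lemma 9. Put $\kappa=1/(120M)$, assume $\sigma\le4\kappa$, and let
$$I=\{\tau\in(0,4]:\ \sigma\le\kappa\tau\}. \tag{16}$$
The constants $C_M,c_M$ may depend on $M$, while $C,c,C_1,C_2$ do not. For fixed $M$, all $o(\cdot)$ terms are uniform over good graphs and $\tau\in I$.

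A flat lifted minimizer is *tame* if, after some rigid motion, $\rho_i\le M\tau$ for all $i\in R$. It is *aligned* if it is placed so as to minimize $\sum_{i\in R}|u_i|^2$.

**Lemma 6** *Let $G$ be good, and let $(x,t)$ be an aligned tame minimizer at $\tau\in I$.*

*(a) We have $\rho_i\le C_1M\tau$ on $R$, and $\sum_{i\in R}(|u_i|^2+t_i^2)\le Cn\tau^2$.*

*(b) Every weak atom $v$ has $|x_v|\le C_M$, $\|\omega_v\|_{N_v}\le C_M\sqrt{k_v}\,\tau$ and $\rho_v=o(D\tau)$. Every atom has $t_i\ge c_M\tau$.*

*(c) Every regular atom satisfies*
$$\rho_i^2\le C_2\Big(\tau^2+\frac1D\sum_{j\in N_i\cap R}\rho_j^2\Big). \tag{17}$$

**Proof:** (a) The first bound follows from the alignment property. For all $i,j\in R$, including $i=j$, put
$$W_{ij}=|x_i-x_j|^2-|p_i-p_j|^2+t_i+t_j=\alpha_i+\alpha_j-2(p_i\cdot u_j+u_i\cdot p_j+u_i\cdot u_j), \tag{18}$$
where $\alpha_i=2p_i\cdot u_i+|u_i|^2+t_i$. Then (15) applies to $W$ with $\Gamma=C_M\tau$, and to $W\circ W$ with $\Gamma=C_M\tau^2$. On edges $W_{ij}=\omega_{ij}+e_{ij}$. So (9) and (15) give
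$$q\sum W_{ij}^2\le CnD\tau^2+C_Mn\sqrt D\,\tau^2 .$$
For large $n$ this means $\sum W_{ij}^2\le Cn^2\tau^2$. Now (13) bounds $\sum|u_i|^2$. The bound on $\sum t_i^2$ follows from $0<t_i\le W_{ij}+2|u_i|+2|u_j|$.

(b) All neighbors of $v$ are regular, so they lie in a ball of radius $C_M$ about the origin. If $x_v$ were at distance more than $2$ from that ball, all $\omega_{vj}$ would be positive. Then $SX=0$ would make $x_v$ a convex combination of its neighbors, a contradiction. So $x_v$ is bounded.

Since $|b_{vj}|\le C_M\tau$, inequality (10) gives the bound on $\omega_v$. By (8), also $\|\psi_v\|_{N_v}\le C_M\sqrt{k_v}\,\tau$. Then (11) and (G3) give $\rho_v\le C_MD\tau/K_n$.

Residuals between regular atoms are at most $C_M\tau$ in absolute value. A regular atom has at most one other residual, of size at most $C_M\sqrt D\,\tau$. Thus $S_{ii}\le C_Mk_i\tau$ for every atom, and (6) gives $t_i\ge c_M\tau$.

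(c) Let $N=N_i\cap R$. By (8) and (b), the term of a weak neighbor in (10) has size at most $C_M\sqrt D\,\tau^2\le D\tau^2$. Hence $\|\omega_i\|_N^2\le\|b_i\|_N^2+8D\tau^2$. Apply (12) and (G4). □

Let $\Pi$ be the orthogonal projection of $\mathbf R^R$ onto the affine functions of $p_i$. Set
$$L=\{z\in\mathbf R^n:\ \Pi z_R=0\}.$$
This subspace has codimension $d+1$ and does not depend on $\tau$.

**Lemma 7** *Suppose $G$ is good and there is a tame minimizer at $\tau\in I$. Then, for all $z$,*
$$z^TS_\tau z\ge\frac{D\tau}{20M}\|z_R\|^2+\frac{\tau}{2D}\sum_{v\notin R}z_v^2-C_MD\tau\,\|z_R\|\,\|\Pi z_R\|, \tag{19}$$
*and $\tau$ is certified.*

**Proof:** Align the minimizer. Since no two weak atoms are adjacent,
$$z^TSz=\sum_{i\in R}S_{ii}z_i^2-z_R^T\big(A\circ(W-e)\big)z_R+\sum_{v\notin R}\Big(S_{vv}z_v^2-2z_v\sum_{j\in N_v}\omega_{vj}z_j\Big).$$
On $R$, (6) gives $S_{ii}\ge D\tau/(10M)$. Next, $\|A\circ e\|\le3D\sigma\le D\tau/(40M)$, and $\|A\circ W-qW\|=o(D\tau)$ by (15).

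In (18), the term $-2u_i\cdot u_j$ is negative semidefinite. Every other term has a factor that is an affine function of $p_i$ or of $p_j$. So
$$q\,z_R^TWz_R\le C_MD\tau\|z_R\|\,\|\Pi z_R\| .$$

The term of a weak atom $v$ is at least
$$\frac{S_{vv}}2z_v^2-\frac{2\|\omega_v\|_{N_v}^2}{S_{vv}}\|z\|_{N_v}^2 .$$
By (6) and Lemma 6(b), $S_{vv}\ge\tau/D$ and $\|\omega_v\|_{N_v}^2/S_{vv}\le C_Mt_v=o(D\tau)$. The sets $N_v$ are disjoint subsets of $R$. Adding these bounds proves (19). In particular, $S_\tau$ is positive definite on $L$.

It remains to prove uniqueness. Let $\zeta\in\ker S_\tau$. By (19), $\zeta_R=0$ implies $\zeta=0$, and
$$c_M\|\zeta_R\|\le\|\Pi\zeta_R\|\le C\|\zeta_R\|_1/\sqrt n .$$
By the Cauchy–Schwarz inequality, there is therefore $c'>0$, depending only on $d,\mu,M$, such that $\|\zeta\|_{R_1}\ge c'\|\zeta\|_R$ whenever $R_1\subset R$ omits at most $c'n$ atoms of $R$.

Choose a matrix $Z$ whose columns, together with $\mathbf 1$, form a basis of $\ker S_\tau$. Normalize its rows so that $\sum_Rz_i=0$ and $\sum_Rz_iz_i^T$ is $n$ times the identity. The set $R_1=\{i\in R:|z_i|^2\le d/c'\}$ omits at most $c'n$ atoms of $R$. On $R_1$ the rows are bounded, and the centered matrix $Z$ has all singular values at least $c'\sqrt n$.

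The squared distances of two lifted minimizers differ by $\Delta_{ij}=(z_i-z_j)^TQ(z_i-z_j)$ for some symmetric $Q$. By Lemma 1, $\Delta$ vanishes on edges. Centering the rows and columns of $\Delta$ gives $\sum_{i,j\in R_1}\Delta_{ij}^2\ge c_Mn^2\|Q\|^2$. By (15),
$$0=\sum_{i,j\in R_1}A_{ij}\Delta_{ij}^2\ge\big(c_MnD-C_Mn\sqrt D\big)\|Q\|^2 .$$
So $Q=0$, and the two minimizers are congruent. □

We must now show that tameness persists as $\tau$ decreases. Inequality (17) alone is not enough, because $C_2$ may exceed $1$. We need to know that the atoms with large errors do not gather around any one atom. For this we show that they depend little on the edges at that atom.

Divide $I$ into $O(n^6)$ intervals, called *cells*, on each of which $\tau$ and $\sigma/\tau$ vary by at most $n^{-6}$.

**Lemma 8** *Let $G$ and $G'$ be good graphs that differ only in edges at an atom $i$, which is regular in both. Let $R_0$ be the set of atoms $j\ne i$ with at least $D/10$ neighbors other than $i$. Let $(x,t)$ and $(x',t')$ be aligned tame minimizers for $(G,\tau)$ and $(G',\tau')$, where $\tau$ and $\tau'$ lie in one cell. Then there is a subspace $V\subset\mathbf R^{R_0}$ of dimension at most $2d+2$, determined by $i$, $G'$ and $\tau'$, such that $t/\tau$ and every column of $(X-P)/\tau$, restricted to $R_0$, lie within Euclidean distance $o(\sqrt D)$ of $V$.*

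**Proof:** Primes refer to $(G',\tau')$. The set $R_0$ is contained in $R\cap R'$. By (G2) it satisfies the hypotheses of Lemma 5 in $G'$.

Put $\xi=u/\tau$ and $\theta=t/\tau$. Up to an additive constant, $\Phi_\tau/\tau^2$ equals
$$\Psi_{G,\tau}(\xi,\theta)=\sum_{jl\in E(G)}\Big[\big(2(p_j-p_l)\cdot(\xi_j-\xi_l)+\tau|\xi_j-\xi_l|^2+\theta_j+\theta_l-e_{jl}/\tau\big)^2-2\log(\theta_j\theta_l)\Big].$$
We claim that $\Psi_{G,\tau}$ and $\Psi_{G',\tau'}$ differ by $o(D^2)$ at each of the points $(\xi,\theta)$ and $(\xi',\theta')$. By symmetry it suffices to consider the first.

Lemma 6 gives $|\xi_j|\le D$ and $1/D\le\theta_j\le D$ for all $j$. Since $D\le n$, replacing $\tau$ by $\tau'$ changes the sum by $O(1)$. The graphs differ in at most $6D$ edges $ij$. If $j$ is regular in $G$, the term of such an edge has size at most $C_M+4\log D$. If $j$ is weak in $G$, the term is $o(D^2)$. There are at most two terms of the second kind, by (G2) for the two graphs. This proves the claim.

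Each of the two points minimizes its own function. Hence the pair $(y,\tau'\theta)$, with $y=p+\tau'\xi$, has value within $o(D^2\tau'^2)$ of the minimum for $(G',\tau')$. So each of the three terms in (7) is $o(D^2\tau'^2)$.

We have $a-1-\log a\ge(a-1)^2/(2\max(1,a)^2)$ for $a>0$, and $\theta_j,\theta_j'\le M$ on $R_0$. The third term therefore gives
$$\|\theta-\theta'\|_{R_0}^2=o(D). \tag{20}$$

Let $V_1=\{v:v^TS'z=0\text{ for all }z\in L'\}$. By Lemma 7, $\mathbf R^n=L'\oplus V_1$. Thus $\dim V_1=d+1$, and clearly $\ker S'\subset V_1$. Let $V$ be the restriction to $R_0$ of the span of $V_1$, the columns of $P$, and $t'$. In view of (20), it suffices to show that each column of $Y$ is within $o(\sqrt D\,\tau')$ of $V_1$ on $R_0$. Put $\tau_0=\eta_0/(C_1M)$.

Suppose $\tau'\ge\tau_0$. Write a column of $Y$ as $z+v$, with $z\in L'$ and $v\in V_1$. By (19) and the second term of (7),
$$\frac{D\tau'}{20M}\|z\|_{R_0}^2\le z^TS'z\le(z+v)^TS'(z+v)=o(D^2\tau'^2).$$
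This is the required bound, since $\tau'$ is bounded below.

Suppose $\tau'<\tau_0$. Then $y$ and $x'$ are uniformly within $\eta_0$ of $p$ on $R_0$. Let $\Delta$ be the difference of their squared distances. The first term of (7), together with (20), gives
$$\sum_{j,l\in R_0}A_{jl}'\Delta_{jl}^2=o(D^2\tau'^2).$$
By Lemma 5, $\|y-gx'\|_{R_0}^2=o(D\tau'^2)$ for some rigid motion $g$. The coordinate vectors of $gx'$ lie in $\ker S'\subset V_1$. □

**Lemma 9** *There is $M\ge4$, depending only on $d$ and $\mu$, such that with high probability $G$ is good and every aligned tame minimizer, at every $\tau\in I$, has $\rho_i\le M\tau/2$ on $R$.*

**Proof:** Choose $\gamma>0$ with $2\gamma C_1^2C_2\le1/8$. Then choose $0<\beta<1$ with $(e\beta/\gamma)^\gamma\le e^{-8}$.

For each atom $i$, cell $J$, and graph $H$ on the other $n-1$ atoms, we define a set $B(i,J,H)$. Suppose there is a good graph $G'$ with $G'-i=H$, in which $i$ is regular, and which has a tame minimizer at some $\tau'\in J$. Fix one such choice. Let $V$ be the subspace constructed from it in Lemma 8, with orthogonal projection $\Pi_V$. Put
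$$B(i,J,H)=\{j\in R_0:(\Pi_V)_{jj}>(2d+2)/(\beta n)\}.$$
If there is no such choice, let the set be empty. Since $\operatorname{tr}\Pi_V\le2d+2$, the set has at most $\beta n$ elements.

The edges at $i$ are independent of $G-i$. By Chernoff's bound,
$$\mathbf P\big(|N_i\cap B(i,J,G-i)|\ge\gamma D\big)\le(e\beta/\gamma)^{\gamma D}\le n^{-8}.$$
There are $O(n^7)$ pairs $(i,J)$. So with high probability $G$ is good and none of these events occurs. We assume this.

Take an aligned tame minimizer at $\tau\in J$, and a regular atom $i$. The choice above exists for $H=G-i$, since $G$ itself qualifies. So Lemma 8 applies to $G$ and the chosen $G'$.

Let $\zeta$ be $t/\tau$ or a column of $(X-P)/\tau$, restricted to $R_0$. By Lemma 6(a), $\|\zeta\|\le C\sqrt n$. For $j\notin B(i,J,H)$ we thus have
$$|(\Pi_V\zeta)_j|\le(\Pi_V)_{jj}^{1/2}\|\zeta\|\le C/\sqrt\beta .$$
By Lemma 8, $|\zeta_j-(\Pi_V\zeta)_j|\le1$ for all but $o(D)$ indices. It follows that $\rho_j\le C\tau/\beta$ for all but at most $2\gamma D$ regular neighbors of $i$. The remaining ones have $\rho_j\le C_1M\tau$. By (17),
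$$\rho_i^2\le\big(C/\beta^2+M^2/8\big)\tau^2 .$$
Neither $C$ nor $\beta$ depends on $M$. Choose $M$ with $M^2\ge8C/\beta^2$. □

We can now prove the main result.

**Theorem 2** *Let Assumption 1 hold. There are constants $\kappa,c,C>0$, depending only on $d$ and $\mu$, such that if $\sigma\le4\kappa$ and $I=\{\tau\in(0,4]:\tau\ge\sigma/\kappa\}$, then the following hold with high probability.*

*(a) The continuation is exact on $I$.*

*(b) For every $\tau\in I$, after a rigid motion, all atoms satisfy*
$$|x_i(\tau)-p_i|+t_i(\tau)\le C\tau\log n .$$
*The factor $\log n$ can be omitted for atoms of degree at least $D/10$.*

*(c) Let $\tau,\tau'\in I$, with*
$$0\le1-\tau'/\tau\le\frac{c}{\sqrt n\,\log^2n}.$$
*Then every local solution at $\tau'$ whose value of $\Phi_{\tau'}$ is at most $\Phi_{\tau'}(x(\tau),t(\tau))$ equals $(x(\tau'),t(\tau'))$, up to a rigid motion.*

*In particular, for exact data the widths tend to zero and $x(\tau)$ tends to the true structure, up to rigid motions. Accuracy $\varepsilon\in(0,1)$ in every atom is reached by $O(\sqrt n\log^2n\,\log(n/\varepsilon))$ descents to a local minimizer.*

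**Proof:** We fix $M$ and work on the event in Lemma 9. Let $I_0$ be the set of $\tau\in I$ at which there is a tame minimizer. It contains $4$, since the starting pair has $\rho_i\le7$. It is closed in $I$ by compactness.

Let $\tau\in I_0$. By Lemma 7, $\tau$ is certified. By Lemmas 1 and 2, the lifted minimizers at nearby parameters are flat. By compactness and uniqueness, they converge modulo rigid motions to the minimizer at $\tau$. That minimizer has $\rho_i\le M\tau/2$ on $R$, so the nearby ones are tame. Thus $I_0$ is also open, and $I_0=I$.

Theorem 1 now gives (a). Part (b) follows from Lemma 6, because weak atoms exist only if $D\le2\log n$.

For the same reason, (19) gives
$$z^TS_\tau z\ge\frac{cD\tau}{\log^2n}\|z\|^2\qquad(z\in L). \tag{21}$$
Let $(y,t')$ be a local solution as in (c), with residuals $\omega'$ and stress matrix $S'$. Let $(x,t)$ and $\omega$ refer to the curve at $\tau$, and put $v=\tau'^2/\tau^2$. By (7),
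$$0\ge\Phi_{\tau'}(y,t')-\Phi_{\tau'}(x,t)\ge\|\omega'-\omega\|^2+2\tau^2\sum_ik_i\Big(\frac{t_i'}{t_i}-1-v\log\frac{t_i'}{t_i}\Big).$$
Each bracket is at least $v-1-v\log v\ge-(1-v)^2$. Hence $\|\omega'-\omega\|^2\le6nD\tau^2(1-v)^2$. Bounding the norm of a symmetric matrix by its largest absolute row sum,
$$\|S'-S_\tau\|\le2\sqrt{3D}\,\|\omega'-\omega\|\le9D\sqrt n\,\tau(1-v).$$
If the constant in (c) is small enough, (21) shows that $S'$ is positive definite on $L$. By Lemma 2, $(y,t')$ is the lifted minimizer at $\tau'$. This proves (c). The last assertions follow from (b) and (c). □

## 6 Short-Range Data

Experiments often supply only the distances below a cutoff. The resulting graphs are not expanders, so Section 5 does not apply to them. For a fixed cutoff and sufficiently many points sampled uniformly from a convex body, they are lateration graphs with high probability; see [2]. Lateration graphs are those on which geometric build-up [8] operates. We show that the same continuation succeeds on all of them if the weights in (1) are graded. For exact data, changing the weights does not change the global minimizers of $f$.

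**Assumption 2** *The data are exact, and any $d+1$ of the $p_i$ are affinely independent. The first $d+2$ atoms are pairwise adjacent, and every later atom has at least $d+1$ earlier neighbors.*

Put $\ell(i)=\max(0,i-d-2)$.

**Theorem 3** *Let Assumption 2 hold. There is $\varepsilon_0>0$, depending on $p$ and $G$, such that for $0<\varepsilon<\varepsilon_0$ and the weights $w_{ij}=\varepsilon^{\max(\ell(i),\ell(j))}$, the continuation is exact on $(0,4]$. Moreover $t(\tau)=O(\tau)$, and $x(\tau)=p+O(\tau)$ after a rigid motion.*

**Proof:** Here constants may depend on $p$ and $G$, but not on $\varepsilon\le1$ or $\tau$. Note that $\varepsilon^{\ell(i)}\le k_i\le n\varepsilon^{\ell(i)}$. Let $L=\{z:z_1=\dots=z_{d+1}=0\}$. We first show that $\tau$ is certified whenever there is a flat lifted minimizer at $\tau$.

By (9), the residuals among the first $d+2$ atoms are $O(\tau)$. Let $(a_i)$ be a nonzero affine dependence of $p_1,\dots,p_{d+2}$. All its entries are nonzero, and
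$$\sum_{i\ne j}a_ia_j\,\omega_{ij}=-2\Big|\sum_ia_ix_i\Big|^2-2\sum_ia_i^2t_i .$$
So $t_i=O(\tau)$ for these atoms. Their squared distances are then correct up to $O(\tau)$. By (13), after a rigid motion, $\rho_i=O(\tau)$ for $i\le d+2$.

For a later atom $i$, (10) gives $\sum_jw_{ij}\omega_{ij}^2\le\sum_jw_{ij}b_{ij}^2+2\tau^2k_i$. Divide by $\varepsilon^{\ell(i)}$ and apply (12) to the earlier neighbors of $i$, whose spread is positive. This gives
$$\rho_i^2\le C\Big(\tau^2+\max_{j<i}\rho_j^2+\varepsilon\max_j\rho_j^2\Big).$$
By induction on $i$, $\max_j\rho_j^2\le C(\tau^2+\varepsilon\max_j\rho_j^2)$. For small $\varepsilon$, all $\rho_j$, and hence all residuals, are $O(\tau)$. With (6) we obtain
$$S_{ii}\ge c\tau\varepsilon^{\ell(i)},\qquad|S_{ij}|\le C\tau\varepsilon^{\max(\ell(i),\ell(j))}\quad(i\ne j).$$

The atoms $d+2,\dots,n$ have distinct values of $\ell$. In the corresponding principal submatrix, multiply row and column $i$ by $\varepsilon^{-\ell(i)/2}$. The diagonal entries are then at least $c\tau$, and the others have size at most $C\tau\sqrt\varepsilon$. So $S_\tau$ is positive definite on $L$ for small $\varepsilon$.

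A vector in $\ker S_\tau$ is thus a linear function of its first $d+1$ entries, and $\mathbf 1\in\ker S_\tau$. Hence, in every lifted minimizer, each atom is the same affine combination of the first $d+1$ atoms. The mutual distances of these atoms are fixed by Lemma 1. This proves uniqueness, so $\tau$ is certified.

The set of $\tau\in(0,4]$ with a flat lifted minimizer contains $4$ and is closed. It is open by what we just proved and Lemmas 1 and 2. So every $\tau$ is certified, and Theorem 1 applies. □

## 7 Concluding Remarks

We have shown that anisotropic Gaussian continuation with self-consistent widths converges globally on random distance geometry problems, down to the threshold at which the data determine the structure. The rule (4) has no constants to tune and does not use $\mu$. The proof does not require the Hessian to be nonsingular along the curve. It uses the stress matrix instead, which also controls the points where the collapsed molecule opens into a new dimension.

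Anisotropy enters through (6), which keeps each diagonal entry of the stress matrix positive however the neighbors of that atom are placed. Near the threshold, some atoms have few neighbors, lying close to a hyperplane. We expect that equal widths can send such an atom to its mirror position, but we have not proved that the isotropic method fails.

The results have three further limits. Theorem 2(c) counts exact local minimizations and does not bound the work in each. Theorem 3 is qualitative, and its weights span an exponential range, so short-range data with equal weights remain open. Finally, the proofs use the form (3) of the transformed function, and they do not cover the van der Waals energies considered in [25].
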